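# The Price of Term-by-Term Sparsity in Additively Separable Models with a High Dimensional Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a linear functional of $g_1$ can be estimated in the model $E[y|x,z]=g_1(x)+g_2(z)$ when each of $K$ series terms in $x$ has its own $s_1$-sparse regression on the controls $z$, and $g_2$ is $s_2$-sparse. The controls are bounded, sub-Gaussian and well conditioned, and overlap holds. Both dictionaries grow polynomially, with $K$ below $\sqrt n$ and more controls than observations. For a normalized functional whose weight is spread over the series terms, and a range of sparsities that extends polynomially beyond the root-$n$ boundary, the minimax error is of exact order
$$\frac1{\sqrt n}+\frac{s_1}{n}\sqrt{K\log n\cdot\log\Big(1+\frac{(s_2\wedge n)^2\log n}{Ks_1^2}\Big)}.$$
The formula also covers an arbitrary $g_2$ with bounded second moment. Kozbur (2013) justified post-double selection under a condition implying $K^{3/2}s\log n=o(\sqrt n)$. For evenly spread functionals with bounded weight function, the exponent $3/2$ cannot be lowered below $1$ for that estimator. Under approximate sparsity the best exponent for any estimator is exactly $1/2$.

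*Key words:* additively separable, series estimation, minimax lower bound, high-dimensional models, post-double selection

## 1. Introduction

A nonlinear response to a treatment $x$ is commonly estimated by regression on $K$ series terms in $x$. With many potential confounders $z$, each term brings its own first stage, namely its conditional expectation given $z$. Kozbur (2013) assumes that the outcome equation and each of the $K$ first stages are approximately $s$-sparse. The supports may differ across terms, a condition called *term-by-term sparsity* here. He extends the post-double selection method of Belloni, Chernozhukov and Hansen (2014) by running one Lasso per equation. His asymptotic normality theorem requires slightly more than $K^{3/2}s\log n=o(\sqrt n)$. It leaves open how much of the dependence on $K$ belongs to the proof, how much to the estimator, and how much to the problem.

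This paper finds the part that belongs to the problem. Let $s_1$ be the sparsity of each first stage and $s_2$ that of $g_2$, where $s_2=\infty$ means that $g_2$ is unrestricted. Put $L=\log n$ and
$$\rho=\frac{(s_2\wedge n)\sqrt L}{s_1\sqrt K},\qquad \Psi_n=s_1\sqrt{KL\log(1+\rho^2)}.\tag{1}$$
Under the conditions of Section 4 and the range restriction (4), Theorem 1 gives the minimax error $n^{-1/2}+\Psi_n/n$ for functionals spread over the series terms.

Away from $s_2\approx\sqrt K s_1$, the quantity $\Psi_n$ has order $\min(s_2,\sqrt Ks_1)L$. Thus $K$ first stages, which together may involve $Ks_1$ controls, cost as much as one first stage with $\sqrt Ks_1$ controls. At $s_2=\sqrt Ks_1$ the order is $s_2\sqrt{L\log L}$. There the two sparsity assumptions together give a strictly better remainder than either gives alone.

The table lists the consequences for a common index $s$. It assumes the regularity conditions of Section 4 and a flat functional, as defined in Section 2.

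| Estimator | Sparsity | Root-$n$ rate |
|---|---|---|
| Post-double selection | exact, in all equations | can fail when $KsL/\sqrt n\to\infty$ |
| Best possible | approximate, in all equations | iff $\sqrt KsL=O(\sqrt n)$ |
| Best possible | exact, in the first stages only | iff $\sqrt KsL=O(\sqrt n)$ |
| Best possible | exact, in all equations | iff $sL=O(\sqrt n)$ |

The main lower bound attaches each weak confounder to a random subset of about $\sqrt K$ series terms. The attachments are too scattered to detect, yet their biases add up. The matching estimator pools evidence on each control across the first stages.

The closest minimax results concern one treatment coefficient. There the rate is $n^{-1/2}+(s_1\wedge s_2)L/n$; see Cai and Guo (2017), Javanmard and Montanari (2018), Bradic, Fan and Zhu (2022) and Bellec and Zhang (2022). The remainder in Theorem 1 can exceed this one by a factor $\sqrt K$. It can also be smaller by a factor $\sqrt K$ than the result of substituting $Ks_1$ for $s_1$. Gu, Yin, Cai and Fan (2026), Gu (2026) and Hu and Simchi-Levi (2026) treat one coefficient with general learners and approximation errors. Xie and Huang (2026) treat general functionals of a sparse coefficient vector, whereas the series coefficients here are not sparse.

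For a nonparametric component, Gregory, Mammen and Wahl (2021) and Bach, Klaassen, Kueck and Spindler (2020) give sufficient conditions under term-by-term sparsity. Kozbur (2021) allows selection on the whole span of the series. Wüthrich and Zhu (2023) study under-selection by the post-double Lasso with one treatment.

Several tools are borrowed. The lower bound uses the second moment method for sparse mixtures, as in Baraud (2002) and Cai and Guo (2017). A logarithm like that in (1) appears for linear functionals of sparse normal means in Collier, Comminges and Tsybakov (2017) and Collier, Comminges, Tsybakov and Verzelen (2018). The debiasing weights adapt those of Javanmard and Montanari (2014). The sequential residuals are a form of defensive forecasting (Vovk, Takemura and Shafer, 2005) with exponential weights (Gupta et al., 2022).

## 2. An additively separable model with many first stages

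The data are $n$ independent copies of $(y,x,z)$, where $z\in\mathbb R^M$ is the second dictionary and
$$y=g_1(x)+g_2(z)+\epsilon,\qquad E[\epsilon|x,z]=0.$$
The first dictionary $p=(p_1,\dots,p_K)'$ is centered and orthonormal with respect to a probability measure $\nu$. Write
$$X=p(x),\quad \theta=\int p\,g_1\,d\nu,\quad r=g_1-p'\theta,\quad W=X-E[X|z],\quad Q=E[WW'].$$

The target is $a'\theta$, a linear functional of the series approximation to $g_1$. Throughout, $\|a\|=1$, so $n^{-1/2}$ is the classical series rate of Newey (1997) whether or not the functional is regular.

Call $a$ **diffuse** if $\|a\|_1\ge\sqrt K/C_0$, where $C_0$ is a fixed constant. Evaluation at a point is diffuse for the trigonometric dictionary. So is $\int wg_1\,d\nu$ for a local dictionary, one with $\int|p_k|\,d\nu=O(K^{-1/2})$, provided $w$ is bounded and $\|\int wp\,d\nu\|$ is bounded away from zero.

Call $a$ **flat** if $\|a\|_\infty\le C_0/\sqrt K$ and $\sup_x|a'p(x)|\le C_0$. Flat vectors are diffuse. Examples are equal weights on one level of Haar wavelets, and Rudin–Shapiro signs on the cosine dictionary.

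## 3. Estimation

Put $\lambda=\sqrt{L/n}$. In this section $C$ denotes sufficiently large constants depending only on the constants $C_0,\eta$ of Section 4. The indices $s_1,s_2$ are known, and $\mathbb E_n$ is the average over the sample or fold in use.

Two Lasso estimates are used. The first, $\widehat\Gamma_k$, minimizes $\mathbb E_n(X_k-z'v)^2+C\lambda\|v\|_1$ and is then truncated to its $s_1$ largest entries. These vectors form the columns of $\widehat\Gamma$, and $\widehat W=X-\widehat\Gamma'z$. The second, $\widehat\beta$, minimizes $\min_t\mathbb E_n(y-X't-z'v)^2+C\lambda\|v\|_1$ and is truncated to its $s_2$ largest entries.

### 3.1. A sparse outcome equation

When $\rho\le1$, ordinary debiasing is enough. Choose scalar weights $\omega_i$, as functions of the regressors, such that
$$\mathbb E_n[\omega X]=a,\qquad \|\mathbb E_n[\omega z]\|_\infty\le C\lambda,\qquad \mathbb E_n[\omega^2]\le C.\tag{2}$$
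The estimate is $\widehat\psi=\mathbb E_n[\omega(y-z'\widehat\beta)]$.

### 3.2. Balanced residuals

Given responses $u_i$ and a level $B$, define *balanced residuals* $R_i$ recursively. Start from $\sigma_0=0\in\mathbb R^M$ and set
$$q_{ij}=\frac{\sinh(\lambda\sigma_{i-1,j})}{\sum_{l}\cosh(\lambda\sigma_{i-1,l})},\qquad f_i=B\frac{z_i'q_i}{\|q_i\|},\qquad R_i=u_i-f_i,\qquad \sigma_i=\sigma_{i-1}+z_iR_i,$$
with $f_i=0$ if $q_i=0$. For suitable $B$ these residuals are nearly orthogonal to every control. The adjustment $f_i$ depends on observation $i$ only through $z_i$.

### 3.3. Pooling the first stages

When $\rho>1$, split the sample into five equal folds. Call $1<\rho\le n^{\eta/4}$ the *transition range*, and put $e_n=\sqrt K\lambda+Ks_1\lambda^2$.

**Step 1.** On fold 1 compute $\widehat\Gamma$ and an estimate $\tilde g_2$ with a known bound $\kappa_n=O(1)$ on its $L^2$ error. In the transition range take $\tilde g_2=z'\widehat\beta$ and $\kappa_n=C\sqrt{s_2}\lambda$. Otherwise take $\tilde g_2=0$ and $\kappa_n=C$.

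**Step 2.** On fold 2 compute the balanced residuals $R$ of $y$ at level $C$. Set
$$\widehat Q=\mathbb E_n[\widehat W\widehat W'],\qquad \widehat b=\widehat Q^{-1}a,\qquad \tilde\theta=\widehat Q^{-1}\mathbb E_n[\widehat WR].$$

**Step 3.** Outside the transition range set $\widehat\delta=0$. Inside it, choose vectors $\omega_i\in\mathbb R^M$ on fold 3, as functions of that fold's controls only, such that
$$\max_j\mathbb E_n[\omega_j^2]\le C,\quad \max_{i,j}|\omega_{ij}|\le C\sqrt L,\quad \max_{|S|,|T|\le2s_1}\|(\mathbb E_n[\omega z']-I)_{S,T}\|\le C\sqrt{s_1}\lambda.\tag{3}$$
Let $D=\mathbb E_n[\omega\widehat W']$, and construct $D^*$ in the same way on fold 4. For each control $j$, sort the series terms into bins
$$T_{jl}=\{k:\ \lfloor\sqrt n|D_{jk}|\rfloor\wedge\lceil L\rceil=l\},\qquad l=0,\dots,\lceil L\rceil.$$
With $\mathrm{soft}(v,t)=\mathrm{sign}(v)(|v|-t)_+$, set
$$\widehat\delta_j=\sum_l\mathrm{soft}\Big(\sum_{k\in T_{jl}}\widehat b_kD^*_{jk},\ C\lambda\|\widehat b_{T_{jl}}\|\Big).$$

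**Step 4.** On fold 5 compute the balanced residuals $R$ of $u=y-X'\tilde\theta-\tilde g_2(z)$ at level $B=C(\kappa_n+Le_n)$. The estimate is
$$\widehat\psi=a'\tilde\theta+\mathbb E_n[(\widehat b'\widehat W-z'\widehat\delta)R].$$

If a constraint is infeasible or an inverse does not exist, set $\widehat\psi=0$. Step 3 produces the second logarithm in (1): first stage coefficients too small to select one at a time can be recovered as a group.

## 4. Regularity and sparsity conditions

Fix $C_0\ge5$, $\eta\in(0,1/6)$ and a sequence $r_n=o(n^{-1/2})$, which may be zero. The law of the data may depend on $n$.

**Assumption 1.** *The dimensions satisfy $n^\eta\le K\le n^{1/2-2\eta}$ and $n^{1+2\eta}\le M\le n^{C_0}$. Also $\int p\,d\nu=0$, $\int pp'd\nu=I$ and $\sup_x\|p(x)\|^2\le C_0K$. The range of $p$ has a $1$-net with at most $n^{C_0}$ points.*

The upper bound on $K$ is Newey's condition $\sup\|p\|^2K/n\to0$ with polynomial slack.

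**Assumption 2.** *The $\nu$-density of $x$ given $z$ lies in $[1/C_0,C_0]$. The controls satisfy $\|z\|_\infty\le1$, $\Sigma:=E[zz']\succeq I/C_0$, and $E\exp((v'z)^2/C_0^2)\le2$ for all unit vectors $v$.*

The matrix $\Sigma$ is unknown, and its inverse need not be sparse.

**Assumption 3.** *$E[\epsilon^2|x,z]\ge1/C_0$, $E[\epsilon^4|x,z]\le C_0$, $\|\theta\|\le C_0$, $\sup|r|\le r_n$ and $E[g_2(z)^2]\le C_0$.*

**Assumption 4.** *For each $k$, $E[p_k(x)|z]=z'\Gamma_k$ with $\|\Gamma_k\|_0\le s_1$. If $s_2<\infty$, then $g_2(z)=z'\beta$ with $\|\beta\|_0\le s_2$.*

For $s_1,s_2\ge1$, let $\mathcal P(s_1,s_2)$ be the class of laws satisfying Assumptions 1–4.

Let $\mathcal A(s)$ be the class satisfying Assumptions 1–3 in which Assumption 4 holds, with $s_1=s_2=s$, up to errors bounded by $\sqrt s\lambda$ in absolute value. This is the size of error allowed in Assumption 4 of Kozbur (2013). The rate printed as $\sqrt\phi/n$ in part (i) there is read as $\sqrt{\phi/n}$, as in his part (ii) and his Lemma 5.

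## 5. Minimax rates and inference

For a class $\mathcal P$, let $\mathcal R_n(a;\mathcal P)$ be the infimum of those $t$ for which some estimator satisfies $\sup_{P\in\mathcal P}P(|\widehat\psi-a'\theta|>t)\le1/4$.

**Theorem 1.** *Suppose Assumption 1 holds and*
$$K\Psi_n\le n^{1-\eta},\qquad \Psi_n^2\le n^{-\eta}M.\tag{4}$$

*(i) For every unit $a$, the estimator of Section 3 satisfies $\widehat\psi-a'\theta=O_P(n^{-1/2}+\Psi_n/n)$ uniformly over $\mathcal P(s_1,s_2)$.*

*(ii) For diffuse $a$ and large $n$,*
$$\mathcal R_n(a;\mathcal P(s_1,s_2))\asymp n^{-1/2}+\Psi_n/n,$$
*with constants depending only on $C_0$ and $\eta$.*

Condition (4) holds whenever $\Psi_n\le n^{(1+\eta)/2}$, so it does not restrict the location of the root-$n$ boundary.

**Corollary 1.** *Under Assumption 1, for diffuse $a$ and any $s_1,s_2$, the risk $\mathcal R_n(a;\mathcal P(s_1,s_2))$ is $O(n^{-1/2})$ if and only if $\Psi_n=O(\sqrt n)$.*

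When $\Psi_n=O(\sqrt n)$, the last constraint in (3) can be replaced by an entrywise bound $C\lambda$; see the proof of Lemma 3. The estimator is then computable in polynomial time.

For inference, put $b=Q^{-1}a$ and $V=E[(b'W)^2\epsilon^2]$, the sandwich variance in Kozbur (2013). Let $\bar\psi$ be the average of $\widehat\psi$ over the five cyclic rotations of the folds. Let $\widehat V=\mathbb E_n[(\widehat b'\widehat W)^2u^2]$ on fold 5.

**Theorem 2.** *Suppose Assumptions 1–4 hold, $\rho>1$ and $\Psi_n=o(\sqrt n)$. If $\rho>n^{\eta/4}$, suppose also that Step 1 uses some $\tilde g_2$ whose $L^2$ error is at most a known $\kappa_n\to0$ with probability tending to one. Then for every unit $a$,*
$$\sqrt{n/V}\,(\bar\psi-a'\theta)\xrightarrow{d}N(0,1),\qquad \widehat V/V\xrightarrow{p}1.$$

In particular, when $\sqrt Ks_1L=o(\sqrt n)$, any known rate of consistency for $g_2$ suffices, however slow.

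Under exact sparsity with $s_1=s_2=s$, one has $\Psi_n\asymp sL$, which is free of $K$. Approximation errors of the conventional size bring $K$ back.

**Theorem 3.** *Suppose Assumption 1 holds, $KsL=o(n)$ and $a$ is flat. Then*
$$\mathcal R_n(a;\mathcal A(s))\asymp n^{-1/2}+\sqrt K\,sL/n.$$
*The upper bound holds for every unit $a$.*

The classes $\mathcal A(s)$ increase with $s$, so this gives the second row of the table.

## 6. An example for post-double selection

Consider the estimator $\widehat\theta^{\rm PD}$ of Kozbur (2013, Section 3.3) with its recommended tuning. The penalty level is $2c_*\sqrt n\,\Phi^{-1}(1-1/(2N_*L))$ for a fixed $c_*>1$. Here $N_*=KM$ in the first stages and $N_*=M$ in the reduced form. The loadings may be the preliminary or the iterated ones.

**Proposition 1.** *Suppose Assumption 1 holds, $a$ is flat and $s\sqrt{KL/n}\to0$. There are $c>0$ and laws in $\mathcal P(s,s)$ under which no control is selected, with probability tending to one, and*
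$$a'(\widehat\theta^{\rm PD}-\theta)=-c\,KsL/n+O_P(n^{-1/2}).$$
*The reported standard error is $O_P(n^{-1/2})$. Hence coverage tends to zero if $KsL/\sqrt n\to\infty$.*

For example, take $K\asymp n^{1/3}$ and $s\asymp n^{1/4}$. Post-double selection can then have zero limiting coverage. Theorem 1 gives the root-$n$ rate in the same setting even with $g_2$ unrestricted.

## 7. Conclusion

For diffuse functionals, under the conditions above, the classical series rate is attainable exactly when $\Psi_n=O(\sqrt n)$. For flat functionals, the factor $K^{3/2}$ can be reduced to $\sqrt K$ and no further under approximate sparsity. Reaching this limit requires a different estimator from post-double selection.

Some matters are not settled here. The estimators use known sparsity bounds. No polynomial-time algorithm for (3) is given beyond the root-$n$ range. Proposition 1 shows that the exponent $1$ is necessary for post-double selection, and its sufficiency is not proved. Finally, $g_1$ may vary with $n$, as in Kozbur (2013), and the lower bounds do not confine it to a fixed smoothness ball.

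## 8. References

Bach, P., S. Klaassen, J. Kueck, and M. Spindler (2020): "Estimation and uniform inference in sparse high-dimensional additive models," arXiv:2004.01623.

Balakrishnan, S., E. Kennedy, and L. Wasserman (2023): "The fundamental limits of structure-agnostic functional estimation," arXiv:2305.04116.

Baraud, Y. (2002): "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, 8.

Bellec, P., and C.-H. Zhang (2022): "De-biasing the lasso with degrees-of-freedom adjustment," *Bernoulli*, 28.

Belloni, A., V. Chernozhukov, and C. Hansen (2014): "Inference on treatment effects after selection among high-dimensional controls," *Rev. Econ. Stud.*, 81.

Bradic, J., J. Fan, and Y. Zhu (2022): "Testability of high-dimensional linear models with nonsparse structures," *Ann. Statist.*, 50.

Cai, T. T., and Z. Guo (2017): "Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity," *Ann. Statist.*, 45.

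Collier, O., L. Comminges, and A. Tsybakov (2017): "Minimax estimation of linear and quadratic functionals on sparsity classes," *Ann. Statist.*, 45.

Collier, O., L. Comminges, A. Tsybakov, and N. Verzelen (2018): "Optimal adaptive estimation of linear functionals under sparsity," *Ann. Statist.*, 46.

Gregory, K., E. Mammen, and M. Wahl (2021): "Statistical inference in sparse high-dimensional additive models," *Ann. Statist.*, 49.

Gu, Y. (2026): "Optimal use of a black-box learner in semiparametric estimation," arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): "Optimally taming biases in black-box models for efficient semiparametric estimation," arXiv:2606.06368.

Gupta, V., C. Jung, G. Noarov, M. Pai, and A. Roth (2022): "Online multivalid learning: means, moments, and prediction intervals," *ITCS*.

Hu, H., and D. Simchi-Levi (2026): "Sharp structure-agnostic minimax risk for partial linear models," arXiv:2609.07997.

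Javanmard, A., and A. Montanari (2014): "Confidence intervals and hypothesis testing for high-dimensional regression," *JMLR*, 15.

Javanmard, A., and A. Montanari (2018): "Debiasing the lasso: optimal sample size for Gaussian designs," *Ann. Statist.*, 46.

Kozbur, D. (2013): "Inference in additively separable models with a high dimensional component," working paper, December 2.

Kozbur, D. (2021): "Inference in additively separable models with a high-dimensional set of conditioning variables," *J. Bus. Econ. Statist.*, 39.

Loh, P.-L., and M. Wainwright (2012): "High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity," *Ann. Statist.*, 40.

Newey, W. (1997): "Convergence rates and asymptotic normality for series estimators," *J. Econometrics*, 79.

Tropp, J. (2012): "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 12.

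Vovk, V., A. Takemura, and G. Shafer (2005): "Defensive forecasting," *AISTATS*.

Wüthrich, K., and Y. Zhu (2023): "Omitted variable bias of Lasso-based inference methods: a finite sample analysis," *Rev. Econ. Stat.*, 105.

Xie, J., and D. Huang (2026): "Linear functional testing with general loadings in sparse regression: separation rates and computational barriers," arXiv:2605.21360.

## 9. Appendix: Proofs of the main results

### 9.1. Notation

The constants $c,C$ and those in $\lesssim$ depend only on $C_0$ and $\eta$, and $n$ is large. Probability statements are uniform over the class in question. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. Assumptions 1 and 2 give
$$\|W\|^2\le4C_0K,\qquad E[WW'|z]\preceq E[XX'|z]\preceq C_0I,\qquad E[XW']=Q\succeq I/C_0,\qquad \|\Sigma\|\le C.$$

Let $P_0$ be the law under which $x\sim\nu$, $z$ is uniform on $\{\pm1\}^M$ and $y$ is uniform on $\{\pm1\}$, all independent. It has $\theta=0$ and lies in every class considered.

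All lower bounds use the following testing argument. Suppose a mixture of $n$-fold products of laws in the class, all with the same $\theta$, is at total variation distance less than $1/2$ from $P_0^n$. Then $\mathcal R_n\ge|a'\theta|/2$.

### 9.2. Proof of Theorem 1: the lower bound

The law with $P_0$-density $1+y\,a'p(x)/(2\sqrt n)$ has $\theta=a/(2\sqrt n)$. Its $n$-fold product has $\chi^2$-divergence at most $e^{1/4}-1$ from $P_0^n$. This gives the term $n^{-1/2}$. The other term takes four steps.

**The prior.** Put $\bar s_2=s_2\wedge n$, $s=s_1\wedge\bar s_2$, $c_1=\eta/12$ and
$$G=\Big\lfloor\frac{\bar s_2}s\wedge n^{\eta/4}\sqrt{K/L}\Big\rfloor,\qquad N=sG,\qquad \mu^2=\log\Big(1+\frac{c_1G^2L}K\Big),\qquad \gamma^2=\frac{c_1L}n.$$
If $\bar s_2<s_1$, then $G=1$ and $\Psi_n\asymp sL$. Otherwise $G\sqrt{L/K}\asymp\rho\wedge n^{\eta/4}$. Since $\rho\le n$, in both cases
$$s\mu\sqrt{KL}\asymp\Psi_n,\qquad \mu^2\lesssim L,\qquad N\lesssim n^{\eta/4}\Psi_n.\tag{5}$$
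Set $\theta_k=\mathrm{sign}(a_k)\,s\gamma\mu/\sqrt n$. Then $\|\theta\|\lesssim\Psi_n/n$, and $a'\theta\gtrsim\Psi_n/n$ because $a$ is diffuse.

Form $s$ layers of $G$ slots each. Give the slots disjoint pools of $\lfloor M/N\rfloor$ controls. Make the following draws uniformly and independently.

* Each slot draws one control $j$ from its pool, and $\beta_j=\gamma$.
* In each layer, each series term $k$ draws one slot, and $\Gamma_{jk}=-\theta_k/(s\gamma)$ for that slot's control $j$.

All other entries of $\beta$ and of the $M\times K$ matrix $\Gamma$ vanish. Thus $\|\beta\|_0\le s_2$, $\|\Gamma_k\|_0\le s_1$, $|\Gamma_{jk}|\le\mu/\sqrt n$ and
$$\Gamma'\beta=-\theta.\tag{6}$$
Define
$$\ell(y,x,z)=\{1+z'\Gamma p(x)\}\{1+y(p(x)'\theta+z'\beta)\}.$$
This function has $P_0$-mean one given $z$, but it can be negative.

**Reduction to laws in the class.** Let $\mathcal E$ be the event that every slot is drawn by at most $2K/G+L^2$ terms. By the Chernoff bound its prior probability tends to one.

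The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. Since $\mu\le G\sqrt{L/K}$, (5) gives, on $\mathcal E$,
$$\|\Gamma\|^2\le(2K/G+L^2)s\mu^2/n\lesssim\Psi_n/n,\qquad \|\Gamma\|_F^2\le Ks\mu^2/n\lesssim\sqrt K\Psi_n/n.$$
By (4) and (5), each of $\sup_x\|\Gamma p(x)\|^2$, $\|\Gamma\|_F^2$, $\|\beta\|^2$ and $\sup|p'\theta|$ is $O(n^{-\eta})$. Let
$$\mathcal Z=\{z:\ \sup_x|z'\Gamma p(x)|\le1/2,\ |z'\beta|\le1/4\}.$$
By Hoeffding's inequality, the following hold outside a set of $P_0$-probability $e^{-cL^2}$:

* $|z'\beta|\le1/4$;
* $|z'\Gamma v|\le1/4$ at every point $v$ of the net in Assumption 1;
* $|z'\Gamma_k|\le L\|\Gamma_k\|$ for every $k$, and therefore $\|\Gamma'z\|\le1/4$.

Hence $P_0(\mathcal Z^c)\le e^{-cL^2}$.

Consider the law with density $\ell1_{\mathcal Z}/P_0(\mathcal Z)$. Under it $z$ is uniform on $\mathcal Z$, and $x$ has conditional density $1+z'\Gamma p(x)\in[1/2,3/2]$. Moreover $E[X|z]=\Gamma'z$ and $E[y|x,z]=p(x)'\theta+z'\beta\in[-1/2,1/2]$. The conditions on $z$ in Assumption 2 hold with slack under $P_0$, and they survive the conditioning because $MP_0(\mathcal Z^c)\to0$. So this law belongs to $\mathcal P(s_1,s_2)$.

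Since $\sup|\ell|\le n^C$, its density is within $o(1/n)$ of $\ell$ in $L^1(P_0)$. The $n$-fold products therefore differ by $o(1)$ in $L^1$. Let $\bar\ell$ be the prior mean of $\prod_i\ell(y_i,x_i,z_i)$ given $\mathcal E$. As $E_0\bar\ell=1$, it suffices to prove $E_0\bar\ell^2\le1+o(1)$.

**The overlap of two draws.** Mark a second draw by tildes, with both draws in $\mathcal E$. Let $J$ be the number of slots that draw the same control twice. Let $H$ be the number of positions at which both $\Gamma$ and $\tilde\Gamma$ are nonzero.

Put $v=\Gamma p(x)$ and $t=p(x)'\theta$. By (6), $v'\beta=\tilde v'\tilde\beta=-t$. Averaging over $y$, and then using the second and fourth moments of $z$, gives
$$\begin{aligned}E_0[\ell\tilde\ell\,|\,x]&=E_0\big[(1+z'v)(1+z'\tilde v)\{1+(t+z'\beta)(t+z'\tilde\beta)\}\,\big|\,x\big]\\&=1+v'\tilde v+\gamma^2J+v'\tilde v\,\{t^2+\gamma^2(J-2)\}+t(v'\tilde\beta+\tilde v'\beta)+(v'\tilde\beta)(\tilde v'\beta).\end{aligned}$$
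The terms in $t^2$ alone have cancelled because of (6).

Now integrate over $x$. First, $0\le\int v'\tilde v\,d\nu\le\mu^2H/n$. This integral is also at most $\|\Gamma\|_F\|\tilde\Gamma\|_F=o(1)$, and it vanishes if $J=0$. Each row of $\Gamma$ has squared norm $O(K\lambda^2)$, so Cauchy–Schwarz gives
$$\Big|\int v'\tilde v\,t^2d\nu\Big|\lesssim J\lambda^2\Big(\frac{K\Psi_n}n\Big)^2,\qquad \Big|\int t\,v'\tilde\beta\,d\nu\Big|\lesssim J\lambda^2\frac{\sqrt K\Psi_n}n,$$
$$\Big|\int(v'\tilde\beta)(\tilde v'\beta)\,d\nu\Big|\le J\gamma^2\|\Gamma\|_F\|\tilde\Gamma\|_F.$$
All three bounds are $o(J\gamma^2)$. Consequently
$$|E_0[\ell\tilde\ell]|^n\le\exp(\mu^2H+2c_1LJ).\tag{7}$$

**Averaging over the prior.** The right side of (7) is positive, so the conditioning on $\mathcal E$ can be dropped at the cost of a factor $1+o(1)$.

Condition on the controls drawn, and suppose $J_l$ of the $J$ coincidences lie in layer $l$. A pair $(l,k)$ contributes to $H$ only if both draws send it to the same coinciding slot. These events are independent and have probability $J_l/G^2$. The conditional mean of $e^{\mu^2H}$ is therefore at most
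$$\exp\{KJ(e^{\mu^2}-1)/G^2\}=e^{c_1LJ}.$$
Finally, $J$ is binomial with parameters $N$ and $1/\lfloor M/N\rfloor$. By (4) and (5),
$$E\,e^{3c_1LJ}\le\exp(2N^2n^{\eta/4}/M)\le\exp(Cn^{-\eta/4})\to1.\qquad\square$$

### 9.3. Proof of Theorem 1: the upper bound

**The case $\rho\le1$.** Here $\Psi_n\asymp s_2L$, and $Ks_2\lambda^2\to0$ by (4). Put $\bar b=(\mathbb E_n[XW'])^{-1}a$. By Lemma 1, with probability tending to one, $\|\bar b-b\|\lesssim\sqrt K\lambda$ and
$$\|\mathbb E_n[zW'\bar b]\|_\infty\lesssim\lambda+K\lambda^2\lesssim\lambda.$$
So $\omega_i=W_i'\bar b$ satisfies (2), and the constraints are feasible. For the chosen weights,
$$\widehat\psi-a'\theta=\mathbb E_n[\omega\epsilon]+\mathbb E_n[\omega r]+\mathbb E_n[\omega z'](\beta-\widehat\beta).$$
The first term is $O_P(n^{-1/2})$ conditionally on the regressors, and the second is $O(r_n)$. The third is $O_P(s_2\lambda^2)$, since $\|\widehat\beta-\beta\|_1\lesssim s_2\lambda$ by Lemma 1.

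**The case $\rho>1$.** Put $h=s_1\sqrt{K/n}$. Then $\lambda h\lesssim\Psi_n/n$, so $K\lambda h\lesssim n^{-\eta}$ by (4). Since $Ks_1\lambda^2=\sqrt{KL}\,\lambda h$, it follows that
$$Ks_1\lambda^2\to0,\qquad (Le_n)^2=o(n^{-1/2}+\lambda h).\tag{8}$$
Let $\Delta=\Gamma-\widehat\Gamma$, so that $\widehat W=W+\Delta'z$. By Lemma 1, with probability tending to one, for all $k$,
$$\|\Delta_k\|_0\le2s_1,\qquad\|\Delta_k\|\lesssim\sqrt{s_1}\lambda,\qquad\|\Delta_k\|_1\lesssim s_1\lambda,\qquad\|\tilde g_2-g_2\|_2\le\kappa_n.\tag{9}$$
In the transition range the last bound uses $s_2\lambda^2=\rho\lambda h$, which gives $Ks_2\lambda^2\to0$. Condition on fold 1 and on (9).

*The pilot estimates.* Lemma 1 gives $\|\mathbb E_n[WW']-Q\|=O_P(\sqrt K\lambda)$. Also $E\|\Delta'z\|^2\lesssim Ks_1\lambda^2$ and $E\|\mathbb E_n[Wz'\Delta]\|_F^2\lesssim K/n$. Hence $\|\widehat Q-Q\|$ and $\|\widehat b-b\|$ are $O_P(e_n)$.

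In Step 2, $\mathbb E_n[\widehat WR]=\mathbb E_n[WR]+\Delta'\mathbb E_n[zR]$. The second term has norm $O_P(\sqrt Ks_1\lambda^2)$ by (9) and Lemma 2. The vectors $W_iR_i-E[Wy]$ are martingale differences with mean squared norm $O(K)$, and $\|E[Wy]-Q\theta\|\lesssim r_n$. So $d=\theta-\tilde\theta$ satisfies $\|d\|=O_P(e_n)$.

*The expansion.* Condition on folds 1–4 and on $\|d\|\le Le_n$. Then $\|u-\epsilon\|_2\le B/\sqrt{C_0}$, so Lemma 2 applies in Step 4. Put $\delta=\Delta\widehat b-\widehat\delta$. Then
$$\widehat\psi-a'\theta=-a'd+\mathbb E_n[\widehat b'WR]+\delta'\mathbb E_n[zR],\qquad R=\epsilon+X'd+r+(g_2-\tilde g_2-f).$$
The four parts of $R$ make the following contributions to $\mathbb E_n[\widehat b'WR]$.

* The error $\epsilon$ contributes $\mathbb E_n[b'W\epsilon]+O_P(e_n/\sqrt n)$.
* The term $X'd$ contributes $\widehat b'Qd+O_P(\sqrt{K/n}\|d\|)=a'd+O_P(e_n^2)$.
* The term $r$ contributes $O_P(r_n)$.
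* The last part depends only on $z_i$ and the past. It contributes a martingale average of order $O_P(B/\sqrt n)$.

Therefore
$$\widehat\psi-a'\theta=\mathbb E_n[b'W\epsilon]+\delta'\mathbb E_n[zR]+O_P(e_n^2+r_n+B/\sqrt n).\tag{10}$$

*The bias.* If $\rho>n^{\eta/4}$, then $\|\delta\|_1\lesssim\|\widehat b\|_1s_1\lambda$. Lemma 2 gives $\delta'\mathbb E_n[zR]=O_P(\sqrt Ks_1\lambda^2)=O_P(\Psi_n/n)$.

In the transition range, apply Lemma 3 with $\tau=\lceil C\sqrt{\log(1+\rho^2)}\rceil$. Then $e^{-c\tau^2}\le\rho^{-1/2}$, and $L^2\lambda^2s_1=L^{5/2}K^{-1/2}\lambda h\le\lambda h/\rho$. Hence
$$\|\delta^{(1)}\|_1=O_P(\tau h),\qquad\|\delta^{(2)}\|=O_P(\sqrt{\lambda h/\rho}).$$
By Lemma 2, $\delta^{(1)}$ contributes $O_P(\tau\lambda h)=O_P(\Psi_n/n)$.

For $\delta^{(2)}$, apply Chebyshev's inequality to the part $\epsilon$ of $R$. Apply Cauchy–Schwarz to $R-\epsilon$, whose $L^2$ norm is $O(B)$. The contribution is $O_P((n^{-1/2}+B)\|\delta^{(2)}\|)$. Since $n^{-1/2}\le B\lesssim\sqrt{\rho\lambda h}+Le_n$, this is $O_P(\lambda h+(Le_n)^2)$.

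In both cases, (8) and (10) give
$$\widehat\psi-a'\theta=\mathbb E_n[b'W\epsilon]+O_P(\Psi_n/n+\kappa_n/\sqrt n)+o_P(n^{-1/2}).\tag{11}$$
This proves (i), and together with Section 9.2 it proves (ii). $\square$

### 9.4. Proofs of Corollary 1 and Theorem 2

**Corollary 1.** Theorem 1 covers $\Psi_n\le n^{(1+\eta)/2}$. For larger $\Psi_n$, reduce $s_1$ and $s_2\wedge n$ by unit steps. The function $\Psi_n$ is increasing and homogeneous of degree one in this pair, so each step divides it by at most two. At $(1,1)$ it is at most $L$. Some subclass therefore has $\Psi_n/n^{(1+\eta)/2}\in[1/2,1]$. By Theorem 1 its risk is at least $cn^{(\eta-1)/2}$. $\square$

**Theorem 2.** Here $\kappa_n\to0$. Averaging (11) over the rotations gives
$$\bar\psi-a'\theta=\frac1n\sum_{i=1}^nb'W_i\epsilon_i+o_P(n^{-1/2}).$$
Since $V\asymp1$ and $E(b'W\epsilon)^4\lesssim K=o(n)$, Lyapunov's theorem applies, and $\mathbb E_n(b'W\epsilon)^2-V\xrightarrow{p}0$. Next,
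$$\widehat b'\widehat Wu-b'W\epsilon=(\widehat b-b)'W\epsilon+\widehat b'W(u-\epsilon)+(z'\Delta\widehat b)u.$$
Given folds 1–4, the three terms have second moments $O_P(e_n^2)$, $O_P(Ke_n^2+\kappa_n^2)$ and $O_P(\|\Delta\widehat b\|_1^2)=O_P(\Psi_n^2/n)$. All tend to zero, by (8) and $K\le\sqrt n$. So $\widehat V-V\xrightarrow{p}0$. $\square$

### 9.5. Proof of Theorem 3

**Lower bound.** The term $n^{-1/2}$ was obtained in Section 9.2. The other term uses a random-sign construction of the kind in Balakrishnan, Kennedy and Wasserman (2023), with one sign function shared by all the equations.

Let $\chi$ be a uniformly random function from $\{\pm1\}^M$ to $\{\pm1\}$, and put $\gamma=\sqrt{Ks}\lambda/C_0\to0$. The law with $P_0$-density
$$\{1+\gamma\chi(z)a'p(x)\}\{1+y\sqrt s\lambda\chi(z)\}$$
lies in $\mathcal A(s)$ with $\theta=0$, $\Gamma=0$ and $\beta=0$, because $|\gamma a_k|\le\sqrt s\lambda$.

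The $z_i$ are distinct except with probability at most $n^22^{-M}$. When they are distinct, the $\chi(z_i)$ are independent signs. On that event the mixture agrees with the $n$-fold product of the density $1+y\gamma\sqrt s\lambda\,a'p(x)$. This last law lies in $\mathcal A(s)$ and has $a'\theta=\sqrt Ks\lambda^2/C_0$. The testing argument applies with it in place of $P_0$.

**Upper bound.** Compute $\widehat\Gamma$ and $\widehat\beta$ on one half of the sample. On the other half set $\widehat J=\mathbb E_n[\widehat WX']$ and $\widehat\theta=\widehat J^{-1}\mathbb E_n[\widehat W(y-z'\widehat\beta)]$.

Write $\widehat W=W+v(z)$ and $w=g_2-z'\widehat\beta$. By Lemma 1, with probability tending to one, $E\|v\|^2\lesssim Ks\lambda^2\to0$ and $Ew^2\lesssim s\lambda^2$ given the first half. Hence $\|\widehat J-Q\|=o_P(1)$ and $\|\mathbb E_n[\widehat W\widehat W']\|=O_P(1)$. Now
$$a'(\widehat\theta-\theta)=a'\widehat J^{-1}\big\{\mathbb E_n[\widehat W(\epsilon+r)]+\mathbb E_n[vw]+\mathbb E_n[Ww]\big\}.$$
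The first term contributes $O_P(n^{-1/2})$, by conditioning on the regressors. Cauchy–Schwarz gives $\|\mathbb E_n[vw]\|=O_P(\sqrt Ks\lambda^2)$. Finally $\mathbb E_n[Ww]$ is centered, so its norm is $O_P(\sqrt{Ks/n}\,\lambda)$, which is smaller. $\square$

### 9.6. Proof of Proposition 1

Let $z$ be uniform on $\{\pm1\}^M$ and $\bar z=z_1+\dots+z_s$. Put $\gamma=c_2\sqrt K\lambda$ with $c_2=(c_*-1)/C_0$. Give $x$ the conditional density $1+\gamma\bar z\,a'p(x)$, and let
$$y=a'p(x)-\gamma\bar z+\epsilon,$$
where $\epsilon$ is an independent random sign. Since $s\gamma\to0$, this law lies in $\mathcal P(s,s)$, with $\theta=a$. Direct calculation gives
$$E[y|z]=0,\qquad|E[z_jX_k]|\le(c_*-1)\lambda,\qquad E[XX']=I,\qquad E[Xy]=(1-s\gamma^2)a=:\theta^*.$$

Let $v$ be one of the responses $X_1,\dots,X_K,y$, all of which have mean zero. Since $z_j^2=1$, its preliminary loadings are $(1+o_P(1))\|v\|_2$, uniformly over responses. By the optimality conditions, its Lasso estimate is zero if
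$$\max_j|\mathbb E_n[z_jv]|<(c_*-o_P(1))\|v\|_2\sqrt{2\log N_*/n}.$$
Bernstein's inequality bounds all the centered averages by $(1+o(1))\|v\|_2\sqrt{2\log N_*/n}$, with probability tending to one. Since $\log N_*\ge L$, the means $E[z_jv]$ fit within the remaining margin. So nothing is selected. Iteration then leaves the loadings at $(1+o_P(1))\|v\|_2$, with the same conclusion.

On this event $\widehat\theta^{\rm PD}$ is the least squares coefficient of $y$ on $X$. The residual $w=y-X'\theta^*$ is bounded and $E[Xw]=0$. By Lemma 1, $\|\widehat\theta^{\rm PD}-\theta^*\|=O_P(\sqrt{K/n})$ and
$$a'(\widehat\theta^{\rm PD}-\theta^*)=\mathbb E_n[a'Xw]+O_P(K\lambda/\sqrt n)=O_P(n^{-1/2}).$$
The bias is $a'(\theta^*-\theta)=-c_2^2KsL/n$. The fitted residuals are bounded by $C+O_P(K/\sqrt n)$, so the sandwich variance estimate is $O_P(1)$. $\square$

### 9.7. Lemmas

The first lemma collects standard estimates.

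**Lemma 1.** *Under Assumptions 1–3, the following hold with probability tending to one.*

*(i) The centered averages of $XX'$, $XW'$ and $WW'$ have norm $O(\sqrt K\lambda)$. All entries of the centered averages of $zX'$, $zW'$ and $zW'b$ are $O(\lambda)$.*

*(ii) If $s\lambda^2\to0$, all $2s\times2s$ submatrices of the centered averages of $zz'$ and $\Sigma^{-1}zz'$ have norm $O(\sqrt s\lambda)$.*

*(iii) If $s_1\lambda^2\to0$ and each $E[X_k|z]$ is uniformly within $\sqrt{s_1}\lambda$ of $z'\Gamma_k$, with $\Gamma_k$ being $s_1$-sparse, then $\max_k\|\widehat\Gamma_k-\Gamma_k\|\lesssim\sqrt{s_1}\lambda$.*

*(iv) If $Ks_2\lambda^2\to0$ and $g_2$ is uniformly within $\sqrt{s_2}\lambda$ of $z'\beta$, with $\beta$ being $s_2$-sparse, then $\|\widehat\beta-\beta\|\lesssim\sqrt{s_2}\lambda$.*

*Proof.* In (i), the matrix summands have norm and matrix variance $O(K)$. The scalar summands have variance $O(1)$ and size $O(\sqrt K)$. The matrix Bernstein inequality (Tropp, 2012) and the scalar one give the claims.

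In (ii), each bilinear form at unit vectors is an average of sub-exponential variables. Apply Bernstein's inequality and a union bound over the supports and their $1/4$-nets, which involves at most $(9M)^{4s}$ pairs.

For (iii) and (iv), let $Z$ be the matrix of controls. In (iv), first project the columns of $X$ out of $Z$ and out of the response. Write $s$ for the relevant sparsity and $\|\cdot\|_n$ for the empirical norm.

The empirical inner products of the noise with the columns of $Z$ are uniformly $O(\lambda)$. In (iii) this is part (i). In (iv) the columns have empirical norm at most one and entries $O(\sqrt K)$. Truncating $\epsilon$ at $n^{1/4}L$ changes no observation with probability tending to one, and it shifts conditional means by $o(\lambda)$. Bernstein's inequality then applies given the regressors.

Let $w$ be the Lasso error before truncation. The approximation errors, including $r$, have empirical norm $O(\sqrt s\lambda)$. Comparing the objective at the estimate and at the sparse target gives
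$$\|Zw\|_n^2+\lambda\|w\|_1\lesssim s\lambda^2+\sqrt s\lambda\|w\|.$$
So either $\|w\|\le\sqrt s\lambda$, or else $\|w\|_1\lesssim\sqrt s\|w\|$ and $\|Zw\|_n^2\lesssim\sqrt s\lambda\|w\|$. It suffices to show $\|Zw\|_n^2\gtrsim\|w\|^2$ on this cone.

Lemma 12 in the supplement to Loh and Wainwright (2012) states that if $|w'Aw|\le\varepsilon$ for all $2s$-sparse unit vectors, then $|w'Aw|\le27\varepsilon(\|w\|^2+\|w\|_1^2/s)$ for all $w$. With (ii), this settles (iii).

For (iv), the lower bound on the conditional density gives $E(X't+z'w)^2\gtrsim\|t\|^2+\|w\|^2$. The sampling error in the cross term is $O(\sqrt K\lambda\|t\|\|w\|_1)$. On the cone, this and the other two sampling errors are $o(\|t\|^2+\|w\|^2)$. Minimizing over $t$ gives the required bound.

Truncation to the $s$ largest entries at most doubles the error. $\square$

**Lemma 2.** *Let the observations be i.i.d. and satisfy Assumptions 1 and 2. Suppose $\|u\|_2\le C$ and $\sqrt{C_0}\,\|E[u|z]\|_2\le B\le C$. Then the balanced residuals satisfy $Ef_i^2\lesssim B^2$ and $E\|\mathbb E_n[zR]\|_\infty\lesssim\lambda$.*

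*Proof.* The first claim follows from $\|\Sigma\|\le C$. The function $\Lambda(\sigma)=\lambda^{-1}\log\sum_j\cosh(\lambda\sigma_j)$ has gradient $q_i$ at $\sigma_{i-1}$. Its second derivative in direction $z$ is at most $\lambda\|z\|_\infty^2$. Thus
$$\Lambda(\sigma_i)\le\Lambda(\sigma_{i-1})+q_i'z_iR_i+\lambda R_i^2/2.$$
Given the past, the middle term vanishes if $q_i=0$. Otherwise its mean is at most
$$(q_i'\Sigma q_i)^{1/2}\|E[u|z]\|_2-B\,q_i'\Sigma q_i/\|q_i\|\le0.$$
Sum over $i$, and use $\Lambda(0)=\lambda^{-1}\log M$ and $\|\sigma\|_\infty\le\Lambda(\sigma)+\lambda^{-1}\log2$. This gives $E\|\sum_iz_iR_i\|_\infty\le\lambda^{-1}\log(2M)+Cn\lambda\lesssim n\lambda$. $\square$

The last lemma describes what pooling achieves.

**Lemma 3.** *Suppose Assumptions 1–4, (8) and (9) hold and $\|\widehat b\|\le C$. Let $h=s_1\sqrt{K/n}$, and let $\widehat\delta$ be the pooled estimate of Step 3. For every integer $1\le\tau\le L$ there is a decomposition $\Delta\widehat b-\widehat\delta=\delta^{(1)}+\delta^{(2)}$, depending only on folds 1–4, with*
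$$\|\delta^{(1)}\|_1=O_P(\tau h),\qquad\|\delta^{(2)}\|=O_P\big(L\lambda\sqrt{s_1}+\sqrt{\lambda h}\,e^{-c\tau^2}\big).$$

*Proof.* By sub-Gaussianity and Lemma 1(ii), the vectors $\omega_i=\Sigma^{-1}z_i$ satisfy (3) with probability tending to one, so (3) is feasible. Condition on folds 1 and 2 and on the controls in folds 3 and 4.

*Bias and noise in $D$.* Write
$$D=\Delta+(\mathbb E_n[\omega z']-I)\Delta+\xi,\qquad\xi=\mathbb E_n[\omega W'].$$
By (3) and (9), any $2s_1$ entries in a column of the middle term have Euclidean norm $O(s_1\lambda^2)$. Split that term as $S+F$, where $S$ keeps the $2s_1$ largest entries of each column. By (8),
$$\|S_k\|_1\lesssim s_1^{3/2}\lambda^2\le s_1/\sqrt n,\qquad\max_{j,k}|F_{jk}|\lesssim\sqrt{s_1}\lambda^2\le\lambda/\sqrt K.\tag{12}$$
This is the only use of the last constraint in (3). If $s_1\sqrt{KL}=O(\sqrt n)$, an entrywise constraint gives the same final bounds, with $S=0$ and $|F_{jk}|\lesssim s_1\lambda^2$.

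For a fixed unit vector $v$, the quantity $(\xi v)_j$ is a sum of independent centered terms of size $O(\sqrt{KL}/n)$, with total variance $O(1/n)$. Bernstein's inequality gives
$$P(\sqrt n|(\xi v)_j|\ge t)\le2e^{-ct^2},\qquad0\le t\le2L.\tag{13}$$
The same statements hold for $D^*=\Delta+S^*+F^*+\xi^*$.

*The error in one bin.* Soft thresholding is 1-Lipschitz. Deleting $S^*$ from $D^*$ therefore changes $\widehat\delta$ by at most $\sum_k|\widehat b_k|\|S^*_k\|_1\lesssim h$ in $\ell_1$ norm. Assign this change to $\delta^{(1)}$.

The bins are independent of $\xi^*$. By (12), (13) and a union bound, with probability tending to one every $|\sum_{k\in T_{jl}}\widehat b_k(F^*_{jk}+\xi^*_{jk})|$ is at most its threshold. On this event the remaining error in coordinate $j$ is a sum $\sum_lt_{jl}$ over bins, where
$$|t_{jl}|\le m_{jl}\wedge2C\lambda\|\widehat b_{T_{jl}}\|,\qquad m_{jl}=\sum_{k\in T_{jl}}|\widehat b_k\Delta_{jk}|.\tag{14}$$
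Assign the bins $l<\tau$ to $\delta^{(1)}$ and the others to $\delta^{(2)}$.

*Low bins contain little signal.* Define
$$A_j=\sum_{k:\Delta_{jk}\ne0}|\widehat b_k|\big(n^{-1/2}+|S_{jk}|+|F_{jk}|+|\xi_{jk}|\big).$$
Each column of $\Delta$ has at most $2s_1$ nonzero entries. By Minkowski's inequality and (12),
$$\sum_j\|A_j\|_2\lesssim\|\widehat b\|_1s_1/\sqrt n\lesssim h.$$
For $l<\lceil L\rceil$, a term $k$ in any of the bins $0,\dots,l$ has $|D_{jk}|<(l+1)/\sqrt n$. Hence $\sum_{l'\le l}m_{jl'}\le(l+1)A_j$. Taking $l=\tau-1$ gives $\|\delta^{(1)}\|_1=O_P(\tau h)$.

*High bins contain few null terms.* Let
$$U_j=\{k:\Delta_{jk}\ne0\text{ or }S_{jk}\ne0\},\qquad\varphi_{jl}=\|\widehat b_{T_{jl}\setminus U_j}\|.$$
Then $\sum_j\|\widehat b_{U_j}\|^2\le4s_1\|\widehat b\|^2$. If $k\in T_{jl}\setminus U_j$ and $l\ge1$, then $\sqrt n|\xi_{jk}|\ge l/2$ by (12). So (13) gives $\|\varphi_{jl}\|_2\lesssim e^{-cl^2}$. A union bound also shows that, with probability tending to one, $\varphi_{j\lceil L\rceil}=0$ for every $j$.

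By (14), $|t_{jl}|\lesssim\lambda\|\widehat b_{U_j}\|+(\lambda m_{jl}\varphi_{jl})^{1/2}$. Therefore
$$\|\delta^{(2)}\|\lesssim L\lambda\sqrt{s_1}+\sum_{\tau\le l<\lceil L\rceil}\Big(\lambda\sum_jm_{jl}\varphi_{jl}\Big)^{1/2}.$$
By Cauchy–Schwarz,
$$E\sum_jm_{jl}\varphi_{jl}\le(l+1)\sum_j\|A_j\|_2\|\varphi_{jl}\|_2\lesssim(l+1)h\,e^{-cl^2}.$$
Jensen's inequality and summation over $l\ge\tau$ complete the proof. $\square$
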